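\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[totalwidth=400pt, totalheight=600pt]{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage{hyperref}

\newcommand{\XP}{\mathbf{XP}}
\newcommand{\FPT}{\mathbf{FPT}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\WP}{\mathbf{W}[\mathrm{P}]}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\val}{val}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\title{Manipulating Top Trading Cycles is $\WP$-complete\\ in the size of the endowment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
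\maketitle

\begin{abstract}
We consider the exchange of indivisible goods without money, where an agent who owns several goods may gain by lying to the Top Trading Cycles rule. Phan and Purcell \cite{PP} proved that deciding whether she can gain is $\W[1]$-hard, parameterized by the size $k$ of her endowment, and asked whether the problem belongs to $\W[1]$. We prove that for lexicographic preferences it is $\WP$-complete. This holds even if each agent accepts at most two goods of others and each good is acceptable to at most two agents. We also give two quantitative results. For lexicographic preference lists of total length $L$ and fixed $k$, the problem can be solved in time $O(L^k)$. The exponent can be lowered for some $k\geq2$ if and only if circuit satisfiability can be decided exponentially faster than by exhaustive search. For additive utilities, the best report can be approximated within a factor $k-c$ in polynomial time, for each constant $c<k$. Unless $\FPT=\WP$, no fixed parameter algorithm achieves this with $c$ replaced by an unbounded computable function of $k$.
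\end{abstract}

\section{Introduction}

People who swap shifts, or slots on a shared machine, usually bring several indivisible items to the market and cannot pay one another. No rule for such a market is at once \emph{Pareto-efficient}, \emph{individually rational} and \emph{strategy-proof} \cite{Sonmez}, even if preferences are lexicographic \cite{Todo}. On that domain, Gale's Top Trading Cycles (TTC) keeps the first two properties and gives up the third. Its appeal therefore depends on how difficult it is to find a profitable lie.

Fujita et al.\ \cite{Fujita} proved that this task is $\NP$-hard. Phan and Purcell \cite{PP} pointed out that endowments tend to be small, and took the size $k$ of the endowment as a parameter. They proved that the problem is $\W[1]$-hard, and solved it in time $k!\,n^{k+O(1)}$ when there are $n$ goods. They left open whether it is in $\W[1]$. To our knowledge, neither bound has been improved since.

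Our main result (Theorem~\ref{thm:main}) is that on the lexicographic domain the problem is $\WP$-complete. It is thus hard for every level of the $\W$-hierarchy, and it belongs to $\W[1]$ only if the whole hierarchy collapses. Hardness persists when every agent, including the liar, accepts at most two goods of others, and every good is acceptable to at most two agents. The first of these bounds cannot be lowered: if each of the other agents owns one good and accepts at most one, then lying never helps.

The same construction answers two finer questions. The first concerns the running time for fixed $k$. With lexicographic preference lists of total length $L$, time $O(L^k)$ suffices. We prove that time $O(L^{k-\varepsilon})$ is possible for some $k\geq2$ and $\varepsilon>0$ if and only if satisfiability of Boolean circuits with $m$ variables can be decided in time $2^{(1-\delta)m}$ times a polynomial in the circuit size, for some $\delta>0$ (Theorem~\ref{thm:exp}). The second concerns a liar with additive utilities who is content with an approximately best report. The truth already secures a $1/k$ share of the optimum, and a $1/(k-c)$ share can be secured in polynomial time for any constant $c<k$. Unless $\FPT=\WP$, no fixed parameter algorithm can replace $c$ by an unbounded computable function of $k$ (Theorem~\ref{thm:apx}).

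In our reductions the truthful agents evaluate a circuit. The difficulty is that the liar can take any good that is still on the market, including the goods that serve as wires, and so she can tamper with the computation. We hold the circuit still by a chain of goods, arranged so that touching the circuit anywhere releases all of it. She can then tamper only once, and we make sure that once is of no use to her.

\subsection*{Related Literature}

We begin with the economics of the rule and then turn to computation.

TTC goes back to Shapley and Scarf \cite{SS}, who credit it to Gale. With one good per agent it is the only rule that has all three properties above \cite{Ma}. With several goods per agent and lexicographic preferences it selects from the core \cite{Fujita}. Altunta\c{s}, Phan and Tamura \cite{APT} and Coreno and Feng \cite{CF} characterize it by its immunity to simple lies, such as dropping a good from one's list or truncating the list.

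Hardness as an obstacle to manipulation was first studied for elections \cite{BTT}. The work closest to ours is \cite{PP}, and we take two ideas from it. One is to let the liar spend each spare good on selecting one option out of many, while the truth makes her take her favourite good too early. The other is that only the first $k$ entries of a lie matter. For the related protocol of sequential allocation, Flammini and Gilbert \cite{FG} prove $\W[1]$-hardness and membership in $\XP$ with respect to the number of the liar's turns. Zheng and Garg \cite{ZG} showed that TTC can compute greedy matchings, which makes it hard for the class defined by comparator circuits. Our gates likewise treat trading cycles as greedy choices, in the spirit of the simulation of circuits by greedy independent sets \cite{Cook}.

We use two standard devices from complexity theory: the encoding of $k$ choices by $k\log n$ bits \cite{ADF}, and the splitting of the variables of a satisfiability instance into $k$ groups \cite{PW}. Bounds on exponents have usually been derived from the Exponential Time Hypothesis or its strong form, which recent preprints report to be false (see \cite{OpenAI} and the account in \cite{Kundu}). We use neither hypothesis. The reported algorithms are for formulas of bounded clause width, and we know of no exponential saving for general circuits. Theorem~\ref{thm:exp} is an equivalence, so it holds whether or not such a saving exists.

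\section{Preliminaries}

An \emph{economy} $\cE=(N,\cO,\omega,R)$ consists of a set $N$ of agents, a set $\cO$ of $n$ goods, a partition of $\cO$ into nonempty \emph{endowments} $\omega_i$, and for each agent $i$ a strict preference relation $R_i$ over bundles of goods. We write $k=|\omega_1|$. A good is \emph{acceptable} to an agent if she does not own it and ranks it above the worst good that she owns. Her \emph{list} is her ranking of single goods, cut off after the worst good that she owns. The total length of all lists is denoted by $L$, so $n\leq L$.

\paragraph*{Top Trading Cycles}
While goods remain, each remaining good points to the remaining good that its owner ranks highest. TTC chooses a cycle of this graph, possibly a loop. The owner of each good on the cycle receives the good to which it points, and the cycle is deleted. Distinct cycles are disjoint, and deleting one leaves the others in place. Hence the outcome does not depend on the order of the deletions. A \emph{beneficial misreport} for agent 1 is a report that gives her a bundle she prefers to the one she gets by reporting $R_1$, the other reports being fixed.

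\paragraph*{Preference domains}
A preference relation is \emph{lexicographic} if $X$ is preferred to $Y$ exactly when the best good in the symmetric difference of $X$ and $Y$ lies in $X$. It is \emph{additive} if it orders bundles by $\val(X)=\sum_{\gamma\in X}\val(\gamma)$, where the utilities $\val(\gamma)$ are nonnegative integers. It is \emph{responsive} if exchanging a good in a bundle for a better good outside it always improves the bundle. Lexicographic relations are additive, with powers of two as utilities, and additive relations are responsive.

\paragraph*{Computational complexity}
We study the following problem from \cite{Fujita,PP}.

\medskip
{\bf BM(TTC)}

{\bf INPUT}: An economy $\cE$

{\bf PARAMETER}: $k=|\omega_1|$

{\bf QUESTION}: Is there a beneficial misreport for agent 1 under TTC?
\medskip

On the lexicographic domain the input consists of the lists. These determine the answer: the truthful bundle consists of $k$ listed goods, so any other bundle of size $k$ is compared with it by a listed good. On the additive domain the input also contains the utilities of agent 1, in binary. In our hard instances all other agents own one good each, so one may equally take the size of the largest endowment as the parameter. Running times refer to a random access machine.

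\paragraph*{Parameterized complexity}
Our circuits have at least one variable and are built from $\wedge$, $\vee$ and $\neg$ gates of fan-in at most two. The size $|C|$ counts gates and variables. The class $\WP$ consists of the problems with a fixed parameter reduction to WEIGHTED CIRCUIT SATISFIABILITY. That problem asks whether a circuit has a satisfying assignment with exactly $r$ true variables, where $r$ is the parameter. We have
\[
\FPT\subseteq\W[1]\subseteq\W[2]\subseteq\cdots\subseteq\WP\subseteq\XP .
\]
A problem with input $x$ and parameter $k$ is in $\WP$ if and only if, for some computable $f$, a nondeterministic machine decides it in time $f(k)|x|^{O(1)}$ while guessing at most $f(k)\log|x|$ bits \cite[Chapter 3]{FlumGrohe}.

\paragraph*{Picks and plays}
It helps to see TTC as a game that agent 1 plays alone. For $V\subseteq\cO$, let $H(V)$ be the graph on $V$ in which each good outside $\omega_1$ points to its owner's favourite good in $V$, and the goods of $\omega_1$ point nowhere. Call $V$ \emph{settled} if $H(V)$ has no cycle. Deleting cycles one at a time, and updating the graph, leads to a settled set $\cl(V)$. As before, the order is immaterial. The goods of $\omega_1$ are never deleted in this process, which gives the following.

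\begin{observation}\label{obs:stay}
If $\gamma$ points to a good of $\omega_1$ in $H(V)$, then $\gamma$ belongs to $\cl(V)$ and points to the same good there.
\end{observation}

In a settled set $V$, each good $\gamma$ starts a unique path $W(\gamma)$ that ends in $\omega_1$. If $\gamma\in\omega_1$, the path is $\gamma$ alone. To \emph{pick} $\gamma$ is to replace $V$ by $\cl(V\setminus W(\gamma))$. A \emph{play} is a sequence of $k$ picks starting from $\cl(\cO)$. Each pick deletes exactly one good of $\omega_1$, so a play ends with the empty set. The next observation is a form of \cite[Claim 9]{PP}.

\begin{observation}\label{obs:play}
The bundles that agent 1 can obtain by some report are exactly the sets of goods picked in plays. The truthful bundle comes from the play in which she always picks her favourite remaining good.
\end{observation}

\begin{proof}
Fix a report and run TTC, using a cycle that meets $\omega_1$ only when there is no other. At such a moment the remaining set is settled. If $\gamma$ is the first remaining good in the report, then the cycle consists of the goods of $W(\gamma)$ and gives $\gamma$ to agent 1. So the run is a play. Conversely, the play $\gamma_1,\ldots,\gamma_k$ arises in this way from any ranking that begins with $\gamma_1,\ldots,\gamma_k$.
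\end{proof}

\section{The Main Result}\label{sec:main}

It is convenient to start from the following form of circuit satisfiability.

\medskip
{\bf GROUPED SATISFIABILITY}

{\bf INPUT}: A circuit $C$ whose variables form $r$ groups of $\ell$ bits, where $2^\ell\leq|C|$

{\bf PARAMETER}: $r$

{\bf QUESTION}: Is $C$ satisfiable?

\begin{lemma}[cf.\ \cite{ADF}]\label{lem:grouped}
GROUPED SATISFIABILITY is $\WP$-hard.
\end{lemma}

\begin{proof}
Take an instance $(C_0,r)$ of WEIGHTED CIRCUIT SATISFIABILITY with $m\geq2$ variables and $1\leq r\leq m$. Put $\ell=\lceil\log_2m\rceil$. The circuit $C$ reads its groups as $r$ numbers and checks that they are distinct and less than $m$. It then evaluates $C_0$ on the assignment that is true in exactly those positions. It has polynomial size, and we may pad it to size at least $2^\ell$.
\end{proof}

\begin{theorem}\label{thm:main}
BM(TTC) is $\WP$-complete on the lexicographic and on the additive domain. It remains $\WP$-hard on lexicographic economies in which every agent other than agent 1 owns one good, every agent has at most two acceptable goods, and every good is acceptable to at most two agents.
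\end{theorem}

Membership in $\WP$ is Proposition~\ref{prop:member}. The rest of this section proves hardness, by a construction general enough to serve in Section~\ref{sec:fine} too. It takes an integer $t\geq1$ and a circuit $C$ whose variables form $r$ groups of $\ell_1,\ldots,\ell_r\geq0$ bits, and it produces an economy $\cE(C,t)$.

\paragraph*{The network}
We first build an acyclic network of gates in which every wire leaves at most one gate and enters at most one gate. There are three kinds of gate.
\begin{itemize}
\item A NOT gate has in-wire $a$ and out-wire $c=\neg a$.
\item A NAND gate has in-wires $a,b$ and out-wire $c=\neg(a\wedge b)$.
\item A COPY gate has in-wire $a$ and out-wires $c,d$, both equal in value to $a$.
\end{itemize}
In each case $a$ is the \emph{first} in-wire. Any circuit can be turned into such a network with a constant factor increase in size, using trees of COPY gates for fan-out.

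The wires that leave no gate are called \emph{sources}. For each $i\leq r$ and $y\in\{0,1\}^{\ell_i}$ there are two sources, a \emph{guard} $g_{i,y}$ and a \emph{selector} $x_{i,y}$. They are the first and second in-wires, respectively, of a NAND gate with out-wire $z_{i,y}$. A \emph{decoder} computes the $j$th bit of group $i$ as the disjunction of the wires $z_{i,y}$ with $y_j=1$, and makes $t$ copies of every bit. Finally there are $t$ disjoint subnetworks $K_1,\ldots,K_t$, each of which evaluates $C$ on its own copy of the bits. The output wire $\alpha_j$ of $K_j$ enters no gate. Adding two NOT gates if necessary, we assume that it leaves a gate of $K_j$. Wires that are not needed also enter no gate.

\paragraph*{The goods}
Agent 1 owns $e_1,\ldots,e_r,f_1,\ldots,f_t$, so $k=r+t$. Each other good is the entire endowment of its owner, and we speak of the owner's list as the list of the good.

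Every wire is a good, and every COPY gate has two further \emph{internal} goods $u,v$. The out-wires and internal goods of a gate are its \emph{products}.

For $i<r$, let $X_i$ be the set of selectors of group $i$. Let $X_r$ consist of the selectors of group $r$ together with the guards of \emph{all} groups. Enumerate the sources as $w_1,\ldots,w_M$, taking $X_1$ first, then $X_2$, and so on. We add goods $s_1,\ldots,s_M$, which form the \emph{spine}. Put $S_i=\{s_j:w_j\in X_i\}$, and let the \emph{head} $h_i$ be the good of lowest index in $S_i$.

The lists are given in Table~\ref{tab:pref} and illustrated in Figure~\ref{fig:gates}. The first choice $p(w)$ of a wire $w$ is set by the gate that it leaves, and its second choice $q(w)$ by the gate that it enters. For sources we put $p(w_j)=s_j$, and for outputs $q(\alpha_j)=f_j$. For any other wire that enters no gate, $q(w)$ is omitted. Plays do not depend on the preferences of agent 1, so we choose those later. The number of goods, and the total length of the lists, is
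\begin{equation}\label{eq:size}
O\Bigl(t|C|+\sum_{i=1}^r(\ell_i+1)2^{\ell_i}\Bigr).
\end{equation}

\begin{table}[t]
\centering
\begin{tabular}[t]{ll}
\toprule
Good & List\\
\midrule
wire $w$ & $(p(w),q(w),w)$\\
internal good $u$ & $(v,c,u)$\\
internal good $v$ & $(a,d,v)$\\
$s_j$, not a head & $(s_{j-1},s_j)$\\
$s_j=h_i$ & $(s_{j-1},e_i,s_j)$\\
\bottomrule
\end{tabular}
\quad
\begin{tabular}[t]{ll}
\toprule
Gate & Choices that it sets\\
\midrule
NOT & $p(c)=a$, $q(a)=c$\\
NAND & $p(c)=a$, $q(a)=b$, $q(b)=c$\\
COPY & $p(c)=u$, $p(d)=v$, $q(a)=u$\\
\bottomrule
\end{tabular}
\caption{The lists in $\cE(C,t)$. In the lists of $u$ and $v$, the wires $a,c,d$ belong to the same COPY gate. The list of $s_1=h_1$ is $(e_1,s_1)$.}
\label{tab:pref}
\end{table}

\begin{figure}[t]
\centering
\begin{tikzpicture}
\node (a1) at (0,0) {$a$};
\node (c1) at (0,1.5) {$c$};
\node at (0,-0.7) {NOT};
\draw[->] (c1) to[bend right] (a1);
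\draw[->,dotted,thick] (a1) to[bend right] (c1);

\node (a2) at (2.4,0) {$a$};
\node (b2) at (4,0) {$b$};
\node (c2) at (3.2,1.5) {$c$};
\node at (3.2,-0.7) {NAND};
\draw[->] (c2) -- (a2);
\draw[->,dotted,thick] (a2) -- (b2);
\draw[->,dotted,thick] (b2) -- (c2);

\node (a3) at (7,0) {$a$};
\node (u3) at (6.2,1.2) {$u$};
\node (v3) at (7.8,1.2) {$v$};
\node (c3) at (6.2,2.5) {$c$};
\node (d3) at (7.8,2.5) {$d$};
\node at (7,-0.7) {COPY};
\draw[->] (u3) -- (v3);
\draw[->] (v3) -- (a3);
\draw[->,dotted,thick] (a3) -- (u3);
\draw[->] (c3) to[bend right] (u3);
\draw[->,dotted,thick] (u3) to[bend right] (c3);
\draw[->] (d3) to[bend right] (v3);
\draw[->,dotted,thick] (v3) to[bend right] (d3);
\end{tikzpicture}
\caption{The three gates. Solid arrows are first choices and dotted arrows are second choices.}
\label{fig:gates}
\end{figure}

Following first choices from a product of a gate leads, through products of that gate, to its first in-wire. Continuing, we move backwards through the network until we reach a source that is a first in-wire, that is, a guard. We call this path the \emph{descent} of the product. No wire leads from a gate of $K_j$ to a gate outside $K_j$. Hence a descent contains products of at most one of $K_1,\ldots,K_t$.

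Our first claim says that, once the spine is gone, the market evaluates the network. It allows for goods that agent 1 has removed.

\begin{claim}\label{cla:eval}
Let $U\subseteq\cO$ contain no spine good. Call a gate \emph{intact} if all its products are in $U$. The wires can be given truth values so that:
\begin{enumerate}
\item[(i)] a source is true if and only if it is in $U$;
\item[(ii)] every intact gate computes the values of its out-wires correctly from those of its in-wires;
\item[(iii)] if $\alpha_j$ is false then $\alpha_j\notin\cl(U)$, and if $\alpha_j$ is true and $f_j\in U$ then $\alpha_j$ is in $\cl(U)$ and points to $f_j$ there.
\end{enumerate}
\end{claim}

\begin{proof}
Define the values of the sources by (i). Starting from $U$, we visit the gates in topological order. At each gate we delete some cycles made of its in-wires and products, and then declare each out-wire true if it is present and false otherwise. So when we arrive at a gate, its in-wires are present exactly if they are true, and its products are present exactly if they are in $U$.

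We maintain the invariant that, when a wire $w$ is declared true, $p(w)$ is absent. It holds for sources because $U$ has no spine good. By the invariant, a present in-wire $w$ of the current gate points to $q(w)$ if that good is present, and to itself otherwise.

\emph{NOT.} If $a$ and $c$ are both present, they form a cycle, which we delete. Afterwards, if $c$ is present then $a$ is absent, so the invariant holds. If the gate is intact, $c$ survives exactly when $a$ is false.

\emph{NAND.} If $a,b,c$ are all present, we delete the cycle $(a,b,c)$. If $a$ is present and $b$ is absent, we delete the loop at $a$. Afterwards, if $c$ is present then $a$ is absent. If the gate is intact, $c$ is deleted exactly when $a$ and $b$ are both true.

\emph{COPY.} If $a,u,v$ are all present, we delete the cycle $(a,u,v)$. Otherwise we take three steps. First, if $a$ and $v$ are present, then $u$ is absent and we delete the loop at $a$. Second, if $v$ is present, then $a$ is now absent; we delete the cycle $(v,d)$ if $d$ is present, and the loop at $v$ if not. Third, if $u$ is present, we delete the cycle $(u,c)$ if $c$ is present, and the loop at $u$ if not. In every case $u$ and $v$ end up absent, so the invariant holds. If the gate is intact, then $c$ and $d$ both survive when $a$ is true, and are both deleted when $a$ is false.

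This proves (ii). We have deleted only cycles, so the final set $U'$ satisfies $\cl(U')=\cl(U)$. Since $\alpha_j$ enters no gate, it lies in $U'$ exactly if it is true. In that case it points to $f_j$, provided $f_j\in U$. Now (iii) follows from Observation~\ref{obs:stay}.
\end{proof}

Next we describe what agent 1 can do while part of the spine remains. For $1\leq i\leq r$, say that $V\subseteq\cO$ is \emph{at stage $i$} if
\begin{itemize}
\item the spine goods in $V$ are exactly those of $S_i\cup\cdots\cup S_r$, and
\item $V$ contains $e_i$, all products, and all of $X_i\cup\cdots\cup X_r$.
\end{itemize}
The set $\cO$ is at stage 1.

\begin{claim}\label{cla:decisive}
A set at any stage is settled. Every play has a \emph{decisive} pick $\gamma$, made from a set at some stage, with the following properties.
\begin{enumerate}
\item[(i)] No earlier pick is a product or a good of $X_r$.
\item[(ii)] The pick results in $\cl(U)$, where $U$ is obtained by deleting $W(\gamma)$ and all remaining spine goods. At most one of $K_1,\ldots,K_t$ has a gate that is not intact in $U$. If $\gamma\in X_r$, then all gates are intact.
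\item[(iii)] The path of every later pick outside $\omega_1$ contains some $\alpha_j$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $V$ be at stage $i$. The goods of $V\setminus\omega_1$ are of four kinds.
\begin{enumerate}
\item From a spine good, the edges of $H(V)$ lead down the spine to $h_i$ and then to $e_i$.
\item A source $w_j\in X_i\cup\cdots\cup X_r$ points to $s_j$, which is of the first kind.
\item From a product, the edges follow its descent to a guard. The guard lies in $X_r$, so it is of the second kind.
\item A source in $X_1\cup\cdots\cup X_{i-1}$ is a selector $x_{i',y}$ whose first choice is absent. It points to $z_{i',y}$, which is of the third kind.
\end{enumerate}
All these goods lead to $e_i$, so $V$ is settled.

Now pick any $\gamma\in V$. After $W(\gamma)$ is deleted, the remaining spine goods form a final segment of the spine. The lowest of them points to itself, unless it is a head $h_{i'}$ and $e_{i'}$ is present. Delete such loops for as long as possible. Either we stop at a head $h_{i'}$ with $i'\geq i$ and $e_{i'}$ present, or the whole spine disappears. In the latter case we call the pick decisive.

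If $W(\gamma)$ contains a product or a good of $X_r$, then it contains $h_r$ and all lower heads of $V$, so the pick is decisive. Thus a pick that is not decisive deletes no product. It deletes a source only if $\gamma\in X_j$ with $i\leq j<r$, and then it deletes $h_j$ too, so that $i'>j$. The set at which we stop is therefore at stage $i'$. Being settled, it is the result of the pick.

A play starts at stage 1 and ends with the empty set, so it reaches a decisive pick, and (i) holds. The products missing from $U$ are exactly those on $W(\gamma)$. By the description of the four kinds, they lie on a single descent, and there are none if $\gamma\in X_r$. This gives (ii). Finally, the heads and the goods $\alpha_j$ are the only goods outside $\omega_1$ with a good of $\omega_1$ on their lists. The heads are gone after the decisive pick, which gives (iii).
\end{proof}

\begin{claim}\label{cla:yes}
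If $C(y^1,\ldots,y^r)$ is true, then $x_{1,y^1},\ldots,x_{r,y^r},\alpha_1,\ldots,\alpha_t$ is a play.
\end{claim}

\begin{proof}
For $i=1,\ldots,r-1$ in turn, picking $x_{i,y^i}$ at stage $i$ deletes exactly that selector, $e_i$ and $S_i$, and leads to stage $i+1$. The pick $x_{r,y^r}$ is decisive. The set $U$ contains $f_1,\ldots,f_t$, all products, and all sources except the $r$ picked selectors. In the assignment of Claim~\ref{cla:eval}, the wire $z_{i,y}$ is therefore true exactly when $y=y^i$. The decoder produces $y^1,\ldots,y^r$, so every $\alpha_j$ is true and points to $f_j$ in $\cl(U)$. By Observation~\ref{obs:stay}, picking one of these goods leaves the others in place.
\end{proof}

\begin{claim}\label{cla:no}
Suppose that $C$ is unsatisfiable. Then no play picks two of $\alpha_1,\ldots,\alpha_t$. If $t=1$, then no play picks both $\alpha_1$ and a good of $X_r$.
\end{claim}

\begin{proof}
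Fix a play, and let $\gamma$ and $U$ be as in Claim~\ref{cla:decisive}. Suppose that all gates of $K_j$ are intact. Then $\alpha_j\in U$, so $\alpha_j$ is neither $\gamma$ nor an earlier pick. Whatever values Claim~\ref{cla:eval} gives to the wires entering $K_j$, the value of $\alpha_j$ is a value of $C$, and hence false. So $\alpha_j\notin\cl(U)$, and $\alpha_j$ is never picked. The supposition fails for at most one $j$, which proves the first statement.

Now let $t=1$, and suppose that the play picks $\alpha_1$ and some $\beta\in X_r$. By the above, some gate of $K_1$ is not intact, so $\gamma\notin X_r$ by Claim~\ref{cla:decisive}(ii). By part (i) of that claim, $\beta$ is picked after $\gamma$, and by part (iii) its path contains $\alpha_1$. Thus $\alpha_1$ has not been picked before $\beta$, and it is deleted when $\beta$ is picked. This is a contradiction.
\end{proof}

We can now give agent 1 her preferences.

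\begin{lemma}\label{lem:red}
Let $B$ be the set of selectors of group $r$. In $\cE(C,1)$, let agent 1 have lexicographic preferences with the list
\[
(\alpha_1,\ \text{the goods of $B$ in any order},\ f_1,\ e_r,\ldots,e_1).
\]
Then she has a beneficial misreport if and only if $C$ is satisfiable.
\end{lemma}

\begin{proof}
The truthful play begins with $\alpha_1$, whose path ends at $e_1$. By Claim~\ref{cla:decisive}, this pick is decisive and all later picks lie in $\omega_1$. The truthful bundle is therefore $\{\alpha_1\}\cup(\omega_1\setminus\{e_1\})$. This is her best bundle of size $k$ that avoids $B$. Hence a bundle of size $k$ is better exactly when it contains $\alpha_1$ and a good of $B$. As $B\subseteq X_r$, the lemma follows from Observation~\ref{obs:play} and Claims~\ref{cla:yes} and~\ref{cla:no}.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:main}]
Take an instance $C$ of GROUPED SATISFIABILITY with $r_0$ groups, and append a last group of zero bits. Apply Lemma~\ref{lem:red} with $r=r_0+1$. Then $k=r_0+2$, and $B$ consists of one selector $\beta$, indexed by the empty string. By \eqref{eq:size} and the condition $2^\ell\leq|C|$, the economy has polynomial size, and it can be built in polynomial time. With Lemma~\ref{lem:grouped}, this proves $\WP$-hardness on the lexicographic domain, and hence on the additive domain.

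It remains to check the bounds on acceptability. Agent 1 accepts only $\alpha_1$ and $\beta$, and every other agent accepts at most two goods by Table~\ref{tab:pref}. Each good of $\omega_1$ is accepted once. The spine good $s_j$ is accepted only by the owners of $w_j$ and $s_{j+1}$. In a COPY gate, $u$ is accepted by the owners of $a$ and $c$, and $v$ by those of $u$ and $d$. Apart from agent 1, a wire is accepted once within the gate that it leaves and once within the gate that it enters (see Figure~\ref{fig:gates}). Since $\alpha_1$ enters no gate and $\beta$ leaves none, these two goods are also accepted just twice.
\end{proof}

\section{Two Refinements}\label{sec:fine}

We first turn to the exponent for fixed $k$. Proposition~\ref{prop:alg} below solves BM(TTC) on the lexicographic domain in time $O(L^k)$. The following theorem says exactly what an improvement would require.

\begin{theorem}\label{thm:exp}
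The following statements are equivalent.
\begin{enumerate}
\item[(a)] For some $k\geq2$ and $\varepsilon>0$, BM(TTC) on lexicographic economies with $|\omega_1|=k$ can be decided in time $O(L^{k-\varepsilon})$.
\item[(b)] For some $\delta>0$, the satisfiability of circuits $C$ with $m$ variables can be decided in time $2^{(1-\delta)m}|C|^{O(1)}$.
\end{enumerate}
The equivalence also holds if (a) is restricted to economies in which every other agent owns one good and accepts at most two.
\end{theorem}

\begin{proof}
Assume the restricted form of (a), with $\varepsilon\leq1$. Let $C_0$ be a circuit with $m$ variables. After adding fewer than $k$ dummy variables, we have $m=k\ell$ for an integer $\ell$. Split the variables into $k$ groups of $\ell$ bits and put
\[
C(y^1,\ldots,y^{k-1})=\bigvee_{y\in\{0,1\}^\ell}C_0(y^1,\ldots,y^{k-1},y).
\]
This circuit has size $O(2^\ell|C_0|)$, and it is satisfiable exactly when $C_0$ is. Apply Lemma~\ref{lem:red} with $r=k-1$. Agent 1 owns $k$ goods, and $L=O(2^\ell|C_0|)$ by \eqref{eq:size}. Building the economy takes time $2^\ell|C_0|^{O(1)}$. The algorithm in (a) therefore decides the satisfiability of $C_0$ in total time $2^{(1-\varepsilon/k)m}|C_0|^{O(1)}$.

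Conversely, assume (b), with $\delta<1$. By Observation~\ref{obs:play}, it is enough to search for the first $k$ goods of a beneficial misreport. A candidate can be tested in time polynomial in $L$, and the polynomial does not depend on $k$. The standard translation of algorithms into circuits gives, in time $L^{O(1)}$, a circuit with $k\lceil\log_2n\rceil$ variables that is satisfiable exactly when some candidate passes. So there is a constant $c$, independent of $k$, such that for each fixed $k$ the problem can be decided in time $O(L^{(1-\delta)k+c})$. For $k\geq(c+1)/\delta$ this is $O(L^{k-1})$.
\end{proof}

Our second refinement concerns approximation on the additive domain. Let $\OPT$ be the largest utility that agent 1 can obtain by any report. A report is a \emph{$\rho$-approximation} if it gives her utility at least $\OPT/\rho$.

\begin{theorem}\label{thm:apx}
Let $\lambda$ be a computable, unbounded, integer-valued function with $0\leq\lambda(k)<k$. Unless $\FPT=\WP$, no fixed parameter algorithm with parameter $k$ finds a $(k-\lambda(k))$-approximation on the additive domain. This holds even if every other agent owns one good and accepts at most two.
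\end{theorem}

\begin{proof}
Suppose that such an algorithm exists, and take an instance $C$ of GROUPED SATISFIABILITY with $r$ groups. Compute the least $k$ with $\lambda(k)\geq r+1$, and put $t=k-r$. Then $t\geq2$ and $k-\lambda(k)\leq t-1$. Build $\cE(C,t)$ and give its $n$ goods the utilities $2^0,\ldots,2^{n-1}$, in any order. Then add $t2^n$ to the utility of each $\alpha_j$. Distinct bundles have distinct utilities, and a bundle with at most one of the goods $\alpha_j$ has utility less than $(t+1)2^n$.

If $C$ is satisfiable, then $\OPT\geq t^22^n$ by Claim~\ref{cla:yes}. The report found by the algorithm yields at least $t^22^n/(t-1)>(t+1)2^n$, so it obtains at least two of the goods $\alpha_j$. If $C$ is unsatisfiable, no report does so, by Claim~\ref{cla:no}. Running TTC on the report therefore decides whether $C$ is satisfiable. Since $k$ is a computable function of $r$, this is a fixed parameter algorithm, and Lemma~\ref{lem:grouped} gives $\FPT=\WP$.
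\end{proof}

\section{Matching Upper Bounds}

We close with the four upper bounds that match the results above. The first completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:member}
BM(TTC) is in $\WP$ on the lexicographic and on the additive domain.
\end{proposition}

\begin{proof}
Guess $k$ distinct goods, using $k\lceil\log_2n\rceil$ bits. Run TTC with a ranking that begins with these goods, and accept if agent 1 prefers the result to her truthful bundle. This takes polynomial time, and it is correct by Observation~\ref{obs:play} and its proof.
\end{proof}

The second is an efficient form of the search in \cite{PP}. Its point is that the last pick need not be simulated.

\begin{proposition}\label{prop:alg}
For fixed $k$, BM(TTC) on the lexicographic domain can be solved in time $O(n^{k-1}L)$, and hence in time $O(L^k)$.
\end{proposition}

\begin{proof}
We first compute $\cl(V)$ in time $O(L)$. Keep a pointer into each list, and advance it past absent goods whenever that agent's favourite is needed. Mark the goods of $\omega_1$. Starting at an unmarked good, grow a path along the edges of the current graph. If the next good is already on the path, delete the resulting cycle and continue from what is left of the path. If the next good is marked, mark the whole path. When the path is empty or marked, start a new one. Marked goods lead to $\omega_1$ through marked goods, so they never lie on a cycle, and at the end they form $\cl(V)$. Each good joins a path at most once and the pointers only advance, which gives the time bound.

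\medskip
\noindent{\bf Algorithm $\cA$}

\noindent{\bf Input:} A lexicographic economy $\cE$.

\noindent{\bf Output:} A beneficial misreport for agent 1, if there is one.
\begin{enumerate}
\item Compute the truthful bundle $T$.
\item By depth-first search from $\cl(\cO)$, generate every sequence of $k-1$ picks $\gamma_1,\ldots,\gamma_{k-1}$, together with the settled set $V$ that it leaves.
\item For each such sequence and each $\gamma_k\in V$, compare $\{\gamma_1,\ldots,\gamma_k\}$ with $T$. If it is better, return a ranking that begins with $\gamma_1,\ldots,\gamma_k$.
\item If no comparison succeeds, report that there is no beneficial misreport.
\end{enumerate}
The algorithm is correct by Observation~\ref{obs:play}. It computes $O(n^{k-1})$ sets of the form $\cl(V)$ and makes at most $n^k\leq n^{k-1}L$ comparisons. With a table of agent 1's ranks, a comparison takes constant time for fixed $k$.
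\end{proof}

The third shows that $\lambda$ must be unbounded in Theorem~\ref{thm:apx}.

\begin{proposition}
Fix an integer $c\geq0$. On additive economies with $k>c$, a $(k-c)$-approximation can be found in polynomial time. The truthful report is a $k$-approximation.
\end{proposition}

\begin{proof}
Try each of the at most $n^c$ possibilities for the first $c$ picks. Complete each to a play by always picking the best remaining good, and return a report for the best play found. One attempt shares its first $c$ picks with an optimal play. Let $A$ be their total utility. The other $k-c$ goods of the optimal play are all present after these picks, so the next pick is worth at least $(\OPT-A)/(k-c)$. The attempt thus yields at least $A+(\OPT-A)/(k-c)\geq\OPT/(k-c)$. For $c=0$ the only attempt is the truthful play.
\end{proof}

The last shows that two acceptable goods per agent are needed in Theorem~\ref{thm:main}.

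\begin{proposition}
Suppose that every agent other than agent 1 owns one good and accepts at most one. If agent 1 has responsive preferences, then she has no beneficial misreport.
\end{proposition}

\begin{proof}
The graph $H(\cl(\cO))$ is a forest of $k$ trees, whose roots are the goods of $\omega_1$. The owner of any other good in the forest accepts only the parent of that good. A pick deletes a path to the root of one tree. The rest of that tree then leaves through loops, and the other trees are unaffected. So every play picks one good from each tree, and the truthful play picks the best good of each tree. By responsiveness, no play yields a better bundle.
\end{proof}

\end{document}
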